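# Recovering the Data Distribution from an Output-Aligned Denoiser for Non-Collinear Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models for molecules are often trained by rotating the ground truth onto the network's prediction before computing the loss, as in AlphaFold 3. The optimal denoiser is then a Procrustes mean with no definite orientation. The usual samplers are biased, and it has been unclear whether any sampler is correct. Here, we show that this loss still determines the data, for bounded clouds of $N$ points that stay away from collinear configurations. If one denoiser has total excess loss $\delta$ for two distributions, then up to rotation they are within $2nN\delta^c$ in total variation. The number $n$ counts conformations at a fixed relative resolution. It can be exponential in $N$, but is bounded when a fixed number of beads describes the coarse shape. We then correct the sampler without new data, given a coarse set containing the data and polynomially many calls to a training oracle. Finally, we show that recovery fails when alignment also permutes identical atoms: two disjoint distributions can then share a denoiser with excess loss $e^{-\Omega(N^{1/5})}$.

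## 1 Introduction

A diffusion model learns a distribution $p$ by regression. A denoiser $D$ sees $y=x+\sigma\eta$, with $x\sim p$ and standard Gaussian $\eta$, and minimizes $\mathbb E|D(y;\sigma)-x|^2$. The minimizer is the posterior mean, which drives the reverse diffusion. The excess loss, integrated over noise levels, bounds the error of the generated distribution (Chen et al., 2023). This link between loss and samples is what justifies the training procedure.

Molecules have no preferred orientation, so the target is often superposed on a reference by the algorithm of Kabsch (1976). With *input alignment*, the reference is $y$. Daigavane et al. (2025) showed that this replaces the mean of a matrix Fisher distribution by its mode, and computed corrections for small noise. They also describe *output alignment*, in which the reference is $D(y;\sigma)$, but their analysis does not cover it. Output alignment is the version used by AlphaFold 3 (Abramson et al., 2024) and Boltz-1 (Wohlwend et al., 2024).

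Output alignment breaks the link between loss and samples. Its minimizer is a Fréchet mean of the posterior, a type of target also used by Jing et al. (2024). Such means depend nonlinearly on the posterior, need not be unique, and are biased under noise (Miolane et al., 2017). Boltz-1 rotates the prediction onto the noisy input during sampling. Xu et al. (2026) argue that the generated distribution is still distorted, list the loss as having no compatible sampler, and propose a different loss. Tweedie-type formulas are available for Riemannian Gaussian noise on compact manifolds (Jaffe et al., 2026), but we know of no earlier recovery guarantee for output alignment.

Has output alignment destroyed information about the data, such as the populations of a protein's conformational states? If not, how can that information be extracted? We answer these questions as follows:

- In Section 3, we show that the output-aligned loss stably determines any bounded, non-collinear data distribution. The bound is polynomial in the number of atoms and the number of coarse conformations.
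- In Section 4, we construct a compatible sampler for such data. It reweights the biased sampler using only that sampler's outputs, a known coarse set containing the data, and a training oracle.
- In Section 5, we show that no polynomially stable sampler exists when alignment ranges over permutations as well as rotations, even for data with two conformations.

## 2 Problem Setup

**Point Clouds**: A cloud is a matrix $x\in\mathbb R^{N\times3}$, with Frobenius norm $|x|$ and inner product $x\cdot x'$. Rotations act by $x\mapsto xR$. We write $\mathrm{Aug}[p]$ for the law of a uniformly rotated sample from $p$, and $p_\sigma=\mathrm{Aug}[p]*\mathcal N(0,\sigma^2I)$.

**Alignment**: Fix $\lambda\in(0,1)$ and a symmetric $N\times N$ weight matrix with $\lambda I\preceq W\preceq I$. Put $|x|_W^2=\operatorname{Tr}(x^\top Wx)$ and
$$d_W(a,x)=\min_{R\in SO(3)}|a-xR|_W .$$
We write $d$ when $W=I$. Let $A(a,x)$ be a rotated copy of $x$ attaining the minimum.

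This covers weighted rigid alignment. Minimizing over translations with atom weights $w_i\in[\lambda,1]$ gives $W=\operatorname{diag}(w)-ww^\top/\sum_iw_i$. This matrix satisfies our bounds on centered clouds, which we express in an orthonormal basis.

**Excess Loss**: Let $\sigma_0$ be the smallest noise level, and set $T=\sigma_0^{-2}$. With $x\sim\mathrm{Aug}[p]$, define
$$l_p(D)=\int_0^T\mathbb E\,d_W\big(D(x+t^{-1/2}\eta;t^{-1/2}),x\big)^2\,dt,\qquad \mathcal E_p(D)=l_p(D)-\inf_{D'}l_p(D').$$
The measure $dt$ is the usual likelihood weighting. Denoisers need only be measurable. They need not be equivariant or continuous.

**Admissible Data**: A compact, rotation-invariant set $\mathcal K$ is *$(\lambda,n)$-admissible* if:

1. every $x\in\mathcal K$ has $|x|\le1$ and second singular value at least $\lambda$;
2. $n$ balls of radius $\rho_0$ in the distance $d$ cover $\mathcal K$.

Here $\rho_0>0$ depends only on $\lambda$ and is fixed in Appendix A. A distribution is admissible if such a set supports it.

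The first condition excludes nearly collinear clouds and allows planar ones. The second counts conformations at a resolution that is a fixed fraction of the molecule's size. For example, if every cloud lies within $\rho_0/2$ of a fixed linear model with $k$ beads, we may take $n\le(1+4/\rho_0)^{3k}$, whatever $N$ is. The distribution inside each ball is arbitrary.

Throughout, $c$ and $C$ denote positive constants that depend only on $\lambda$.

## 3 The Aligned Loss Determines the Data

**Theorem 1.** *Let $p$ and $q$ be $(\lambda,n)$-admissible. For every denoiser $D$ and every $\sigma_0>0$,*
$$\mathrm{TV}(p_{\sigma_0},q_{\sigma_0})\le 2nN\,\big(\mathcal E_p(D)+\mathcal E_q(D)+\sigma_0\big)^c .$$

Letting $\sigma_0\to0$ gives the same bound for $\mathrm{Aug}[p]$ and $\mathrm{Aug}[q]$, with the excess integrated over all noise levels. After rescaling, any compact set of non-collinear clouds lies in an admissible set for some $\lambda$ and $n$. Thus two distributions with such supports can share an optimal denoiser only if they agree up to rotation.

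Theorem 1 also gives a test that needs no data. The quantity $\mathcal E_q(D)$ is the improvement available from retraining $D$ on samples from a candidate $q$. If $D$ was trained well and this improvement is small enough, then an admissible $q$ is close to the data.

The proof, given in Appendix A, has two parts.

### 3.1 Nearby Conformations

Choose $p$ or $q$ by a fair coin, and reveal the sample at decreasing noise levels. This is the observation process of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022). Let $v$ measure how much remains to be learned about the coin.

Once the posterior lies in a small ball, the aligned target is nearly linear in the sample. Its linear part loses only the three rotational directions, and rotational invariance recovers these through an integration by parts.

The nonlinear remainder can be large where the posterior is split between modes. However, $v$ also fluctuates in such places. We track $\mathbb Ev^2$, whose derivative contains a term that absorbs the remainder. The conclusion is that $p$ and $q$ give nearby conformations the same relative weights.

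### 3.2 Distant Conformations

Alignment cannot be linearized between distant conformations. Instead, we use the optimality of the *size* of the prediction. Near a conformation of almost maximal size, every distant conformation pulls the predicted size downward. A small shift of the input makes one disputed conformation dominate the others. The strength of its pull then fixes its weight.

## 4 Sampling from an Aligned Denoiser

We start from the reverse diffusion with the realignment step of Boltz-1:
$$d\hat Y_t=\hat m(\hat Y_t,t)\,dt+dB_t,\qquad \hat Y_0=0. \tag{1}$$
Here $B$ is a Brownian motion, and $\hat m(Y,t)$ is $D(Y/t;t^{-1/2})$ after unweighted Kabsch alignment to $Y$. We clip predictions to $|D|_W\le1$, which cannot increase the loss. The output at time $t$ is $\hat Y_t/t$.

This sampler is biased. We show that, outside a set of small probability, it underweights the data by at most a polynomial factor. It can therefore serve as a proposal for rejection sampling.

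We learn the acceptance probabilities in rounds. Each round retrains a denoiser on the currently weighted proposals. It then lowers the weights of those proposals on which the new denoiser beats $D$. We model retraining by a *training oracle*. Given a generator of weighted samples representing a measure $\mu$, and a tolerance, it returns $D'$ with $\mathcal E_\mu(D')$ at most that tolerance.

**Theorem 2.** *Let $0<\epsilon<1/2$ and $P=(nN/\epsilon)^C$, for a sufficiently large $C$. Suppose we can test membership in a $(\lambda,n)$-admissible set $\mathcal K$ that contains the $\epsilon$-neighborhood of the support of $p$. Suppose also that $\sigma_0\le1/P$ and $\mathcal E_p(D)\le1/P$.*

*Then at most $P$ calls to the training oracle, at tolerance $1/P$ and using no samples from $p$, produce a sampler whose law $\hat q$ satisfies*
$$\mathrm{TV}(p_\epsilon,\hat q_\epsilon)\le\epsilon .$$
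*In expectation, each sample takes at most $P$ runs of (1), $P$ membership tests and $P$ further network evaluations.*

The proof is in Appendix B.

## 5 No Stable Sampler Exists with Permutation Alignment

For identical atoms, it is natural to align over relabelings too. In this section, $W=I$, and both $\mathrm{Aug}$ and $d$ use the group $S_N\times SO(3)$.

**Theorem 3.** *Let $k\ge3$ and let $N$ be a multiple of $6k$. There are centered clouds $x_+,x_-,\bar x$ of norm at most $1$ and second singular value at least $1/3$, with $d(\bar x,x_\pm)\ge1/(8k)$, that have the following property. For $p=\frac12(\delta_{x_+}+\delta_{x_-})$ and $q=\delta_{\bar x}$, one denoiser satisfies, for every $\sigma_0$,*
$$\mathcal E_p(D)+\mathcal E_q(D)\le N^2e^{-k}+Ck^4e^{-cN/k^4}.$$
*The constants are absolute.*

For $N=6k^5$, the excess is $e^{-\Omega(N^{1/5})}$. Any sampler given only $D$ has total variation error at least $1/2$ for one of the two distributions. For $k\approx\log^2N$, the excess is still superpolynomially small, while the shapes differ by a fraction of order $1/\log^2N$ of their size.

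The construction, given in Appendix C, matches many moments of $x_+$ and $x_-$. Lower bounds for estimation under group actions use the same device (Rigollet and Weed, 2019; Bandeira et al., 2020). While the two clouds are indistinguishable, the best prediction for $p$ is essentially their midpoint $\bar x$. But $\bar x$ has a smaller norm, so $p$ and $q$ separate long before $x_+$ and $x_-$ do. Their optimal predictions differ appreciably only on inputs that already reveal which distribution was used.

## 6 Scope of the Results

Our results concern the aligned mean-squared error, without the auxiliary losses of AlphaFold 3. The constants $c$ and $\rho_0$ in our proof are very small, so the bounds are not practical accuracy estimates. Theorem 2 counts training calls and exact runs of (1). It does not bound the cost of training or analyze discretization. We do not know whether the dependence on $n$ can be removed. Without a bound on $n$, Theorem 1 gives uniqueness, but its constant may be exponential in $N$.

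## References

- J. Abramson et al. Accurate structure prediction of biomolecular interactions with AlphaFold 3. *Nature*, 2024.
- D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- A. Bandeira, J. Niles-Weed, P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2020.
- S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. *ICLR*, 2023.
- A. Daigavane, Y. Xie, B. Vani, S. Saremi, J. Kleinhenz, T. Smidt. Matching the optimal denoiser in point cloud diffusion with (improved) rotational alignment. arXiv:2510.03335, 2025.
- A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 2022.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
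- A. Jaffe, L. Santoro, B. Sen. Nonparametric Riemannian empirical Bayes, and denoising measurements on manifolds. arXiv:2606.11183, 2026.
- B. Jing, B. Berger, T. Jaakkola. AlphaFold meets flow matching for generating protein ensembles. *ICML*, 2024.
- W. Kabsch. A solution for the best rotation to relate two sets of vectors. *Acta Crystallographica A*, 1976.
- N. Miolane, S. Holmes, X. Pennec. Template shape estimation: correcting an asymptotic bias. *SIAM Journal on Imaging Sciences*, 2017.
- P. Rigollet, J. Weed. Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Information and Inference*, 2019.
- J. Wohlwend et al. Boltz-1: democratizing biomolecular interaction modeling. *bioRxiv*, 2024.
- Y. Xu, Y. Wang, S. Luo, K. Gao, T. He, D. He, C. Liu. Quotient-space diffusion models. *ICLR*, 2026. arXiv:2604.21809.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

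## A Proof of Theorem 1

Put $\delta=\mathcal E_p(D)+\mathcal E_q(D)+\sigma_0$. We may assume $\delta\le(2nN)^{-C}$ for any fixed $C$, since otherwise the theorem is trivial for small $c$.

Let $L=\pm1$ be a fair coin. Draw $X$ from $\mathrm{Aug}[p]$ if $L=1$ and from $\mathrm{Aug}[q]$ otherwise. Set
$$Y_t=tX+B_t,\qquad y=Y_t/t,\qquad a=D(y;t^{-1/2}).$$
The symbols $\langle\cdot\rangle$, $\operatorname{Cov}$ and $\operatorname{Var}$ denote expectation, covariance and variance given $Y_t$. Define
$$m=\langle X\rangle,\quad \xi=X-m,\quad \Sigma=\langle\xi\otimes\xi\rangle,\quad f_t=\langle L\rangle,\quad G=\operatorname{Cov}(L,X),\quad v=v_t=\operatorname{Var}(f_T).$$

Let $\pi$ be the density of $Y_t$. The posterior is the prior tilted by $\exp(Y_t\cdot x-t|x|^2/2)$. Differentiating in $Y_t$ gives
$$\nabla\log\pi=m-y,\qquad\nabla m=\Sigma,\qquad\nabla f_t=G,\qquad\nabla^2f_t=\operatorname{Cov}(L,\xi\otimes\xi).$$
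For $t<T$, the functions $m,f_t,v$ are bounded with bounded derivatives, and $\pi$ has Gaussian tails. This justifies the integrations by parts below. Also, $f_t$ is rotation-invariant, and
$$\mathbb Ef_T=0,\qquad \mathbb E|f_T|=\mathrm{TV}(p_{\sigma_0},q_{\sigma_0}). \tag{2}$$

### A.1 Three Posterior Estimates

Define the conditional excess loss
$$\chi=\langle d_W(a,X)^2\rangle-\inf_{a_{+1},a_{-1}}\langle d_W(a_L,X)^2\rangle .$$
Denoisers can be optimized separately at each input, so $\int_0^T\mathbb E\chi\,dt\le\delta$. For $0<r\le1$, let $\tau=\langle\mathbf 1\{|\xi|>r\}\rangle$. Then $\langle|\xi|^2\rangle\le r^2+4\tau$.

**Lemma 4.** *With $A=A(a,X)$, both $|\langle A-a\rangle|_W^2$ and $|\langle L(A-a)\rangle|_W^2$ are at most $\chi$. If $\chi,\tau\le r^2$, then $d_W(a,m)\le5r$.*

*Proof.* Taking $a_L=\mathbb E[A\mid Y_t,L]$ gives $\chi\ge\langle|a_L-a|_W^2\rangle$. Jensen's inequality proves the first claim. Taking $a_L=m$ gives $\langle d_W(a,X)^2\rangle\le\chi+\langle|\xi|^2\rangle\le6r^2$. The triangle inequality then gives $d_W(a,m)\le(\sqrt6+\sqrt5)r$. ∎

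**Lemma 5.** *If $M$ Euclidean balls of radius $r/16$ cover the support of $X$, then $\mathbb E\tau\le(8M/r)e^{-tr^2/128}$.*

*Proof.* Partition the support into cells contained in these balls. Let $\pi_k$ be the part of $\pi$ coming from cell $k$, with mass $w_k$. Draw $X'$ independently from the posterior.

The probability that $X$ and $X'$ lie in cells $k$ and $l$ is $\int\pi_k\pi_l/\pi\le\int\min(\pi_k,\pi_l)$. Suppose the cells contain points more than $r/2$ apart. Then both lie at least $r/8$ from the hyperplane bisecting their centers, so the integral is at most $(w_k+w_l)e^{-tr^2/128}$. Summing gives $\mathbb P(|X-X'|>r/2)\le2Me^{-tr^2/128}$.

If $|\xi|>r$, the event $|X-X'|>r/2$ has probability at least $r/4$ given $(X,Y_t)$. Markov's inequality finishes the proof. ∎

Next, let $X^*$ be an independent draw from the posterior given $Y_T$. Put
$$u=\langle|X-X^*|^2\rangle,\qquad \zeta=\chi+\tau+r^2u .$$
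Since $\mathbb Eu$ is twice the minimum mean-squared error at time $T$, we have $\mathbb Eu\le6N/T$.

**Lemma 6.** *For any bounded vector-valued $\Psi$, which may depend on $Y_t$,*
$$|\operatorname{Cov}(L,\Psi(X))|^2\le2v\langle|\Psi(X)|^2\rangle+2\langle|\Psi(X)-\Psi(X^*)|^2\rangle .$$
*If $|\Psi|\le C$ on the support and $\Psi$ is $Cr$-Lipschitz on $\{|x-m|\le r\}$, the last term is at most $C\zeta$.*

*Proof.* The variable $Y_T$ is sufficient for $(L,X)$. Hence the covariance equals
$$\operatorname{Cov}(f_T,\Psi(X))+\langle(L-f_T)(\Psi(X)-\Psi(X^*))\rangle .$$
Apply Cauchy–Schwarz. For the last claim, note that $X$ and $X^*$ have the same law given $Y_t$. ∎

### A.2 The Aligned Target is Nearly Linear

Let $J_1,J_2,J_3$ be the standard generators of $SO(3)$. The operators $K_ix=xJ_i$ and $K_{i+3}x=WxJ_i$ are antisymmetric and have norm at most $1$. Define
$$S_i=\operatorname{Var}(K_im\cdot X),\qquad S=\sum_{i=1}^6S_i,\qquad\omega_i=K_iG\cdot m\quad(i\le3).$$
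Until we fix $r_0$ in Section A.3, constants do not depend on $r$.

**Lemma 7.** *For all sufficiently small $r$,*
$$|G|^2\le C\Big(r^2vS+\sum_{i\le3}\omega_i^2+\zeta\Big).$$

*Proof.* If $\chi$ or $\tau$ exceeds $r^2$, then $|G|^2\le r^2+4\tau\le5\zeta$. So assume $\chi,\tau\le r^2$. Some point of the support lies within $r$ of $m$, so $m$ has second singular value at least $\lambda/2$.

Rotating $a$ does not change $\chi$, so we may align $a$ optimally to $m$ in $|\cdot|_W$. Then $H_0=m^\top Wa$ is symmetric, and $|a-m|\le Cr$ by Lemma 4.

Let $\mathcal R(H)$ maximize $\operatorname{Tr}(R^\top H)$ over $SO(3)$, so that $A(a,x)=x\mathcal R(x^\top Wa)$. Let $\mathcal H$ be the compact set of positive semidefinite $3\times3$ matrices with operator norm at most $1$ and second eigenvalue at least $\lambda^3/4$. For symmetric $H$ and a rotation by $\vartheta$ about a unit vector $z$,
$$\operatorname{Tr}H-\operatorname{Tr}(R^\top H)=(1-\cos\vartheta)(\operatorname{Tr}H-z^\top Hz).$$
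Thus $I$ is the unique maximizer, and is nondegenerate, for symmetric $H$ near $\mathcal H$. By compactness and the implicit function theorem, $\mathcal R$ is smooth with bounded derivatives on a fixed neighborhood of $\mathcal H$. It equals $I$ on the symmetric matrices there. Since $m^\top Wm\in\mathcal H$, this applies near $H_0$.

Let $\Lambda$ be the derivative of $\mathcal R$ at $H_0$. It vanishes on symmetric matrices and takes antisymmetric values. Let $s$ be the antisymmetric part of $\xi^\top Wa$. Define the Taylor remainder $b$ by
$$A(a,X)=X+m\Lambda(s)+b(X). \tag{3}$$
On the ball $|\xi|\le r$, the function $b$ is $Cr$-Lipschitz. Expanding $\mathcal R$ around the symmetric part of $X^\top Wa$ also gives $|b|\le Cr|s|$ there. Elsewhere on the support, $|b|\le C$.

Up to a constant factor, the entries of the antisymmetric part of $\xi^\top Wm$ are $\pm K_{i+3}m\cdot\xi$. Therefore
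$$\langle|b|^2\rangle\le C\big(r^2S+r^4|a-m|^2+\tau\big).$$
Since $\langle s\rangle=0$, averaging (3) and using Lemma 4 gives $|a-m|^2\le C(\chi+\langle|b|^2\rangle)$. For small $r$, it follows that $\langle|b|^2\rangle\le C(r^2S+\chi+\tau)$. Lemma 6 now gives
$$|\operatorname{Cov}(L,b)|^2\le C(r^2vS+\zeta).$$

Taking the covariance of (3) with $L$ yields
$$G+m\Omega=\operatorname{Cov}(L,A)-\operatorname{Cov}(L,b),$$
where $\Omega$ is antisymmetric and $|\Omega|\le C|G|$. Lemma 4 gives $|\operatorname{Cov}(L,A)|^2\le C\chi$. Take the inner product with $G$ and use $|G\cdot m\Omega|\le C|G|(\sum_i\omega_i^2)^{1/2}$. ∎

### A.3 Small Noise Levels Reveal Little About the Coin

**Bounding $S$.** Two integrations by parts give the integrated Bochner identity (see Bakry et al., 2014). For a vector field $U$,
$$0\le\mathbb E(\operatorname{div}U+U\cdot\nabla\log\pi)^2=\mathbb E\big[\operatorname{Tr}((\nabla U)^2)+|U|^2/t-U\cdot\Sigma U\big].$$
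Take $U=vKm$ with $K=K_i$. Then
$$\operatorname{Tr}((\nabla U)^2)=v^2\operatorname{Tr}(K\Sigma K\Sigma)+2v\,\nabla v\cdot K\Sigma Km+(Km\cdot\nabla v)^2 .$$
The first term is nonpositive, because $\Sigma^{1/2}K\Sigma^{1/2}$ is antisymmetric. Since $\Sigma\preceq I$, we have $|\Sigma Km|^2\le S_i$. The other two terms therefore total at most $\frac12v^2S_i+3|\nabla v|^2$. Hence
$$\mathbb Ev^2S\le12\,\mathbb Ev^2/t+36\,\mathbb E|\nabla v|^2 . \tag{4}$$

**Bounding $\omega_i$.** Now take $U=KG$ with $K=K_i$ and $i\le3$. Antisymmetry gives $\operatorname{div}U=0$, and invariance of $f_t$ gives $U\cdot y=0$. Thus $\operatorname{div}(\pi U)=\pi\omega_i$. Also,
$$U\cdot\nabla\omega_i=U\cdot\Sigma U-U\cdot(\nabla^2f_t)Km .$$
Integrating by parts and discarding the nonpositive term $-vU\cdot\Sigma U$, we obtain
$$\mathbb Ev\omega_i^2=-\mathbb E\,U\cdot\nabla(v\omega_i)\le\mathbb E|G|^2|\nabla v|+\mathbb E\,v|G|\,|(\nabla^2f_t)Km| . \tag{5}$$
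Lemma 6 with $\Psi=(Km\cdot\xi)\xi$ gives $|(\nabla^2f_t)Km|^2\le C(r^2vS+\zeta)$.

Lemma 6 with $\Psi=\xi$ gives $|G|^2\le2v(r^2+4\tau)+2u$. We multiply by $|G|^2\le\min(1,r^2+4\tau)$ and use $u\le4$ to get
$$|G|^4\le2r^2v|G|^2+C\zeta . \tag{6}$$

**Combining the bounds.** Multiply Lemma 7 by $v\le1$ and insert (5):
$$\mathbb Ev|G|^2\le C\,\mathbb E\Big[r^2v^2S+|G|^2|\nabla v|+\sqrt v\,|G|\sqrt{r^2v^2S+\zeta}+\zeta\Big].$$
Young's inequality, (4) and (6) bound the right side by
$$\big(\tfrac14+Cr^2\big)\mathbb Ev|G|^2+\big(\tfrac18+Cr^2\big)\mathbb E|\nabla v|^2+\frac{Cr^2}t\mathbb Ev^2+C\,\mathbb E\zeta .$$

In its own filtration, $Y$ solves $dY=m\,dt+d\tilde B$ for a Brownian motion $\tilde B$. Both $f_t$ and $\langle f_T^2\rangle$ are martingales, so $dv=\nabla v\cdot d\tilde B-|G|^2dt$. For small $r$ and almost every $t$, we conclude that
$$\frac d{dt}\mathbb Ev^2=\mathbb E|\nabla v|^2-2\,\mathbb Ev|G|^2\ge-\frac{C_0r^2}t\mathbb Ev^2-C_0\,\mathbb E\zeta . \tag{7}$$

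Fix $r_0\le1$ such that Lemma 7 and (7) hold for $r\le r_0$, and $C_0r_0^2\le1$. Then set, in order,
$$\kappa=\frac{r_0^2}{128},\quad r_1=\frac{\sqrt\kappa}8,\quad h=\frac{\lambda r_1^2}{64},\quad r_2=\frac{h\sqrt\lambda}{12},\quad\alpha=\frac{r_2^2}{512},\quad\rho=\frac{\alpha r_1^2}{32},\quad\rho_0=\frac\rho4 .$$
Using admissibility and a net of $SO(3)$, partition the support of $X$ into $n'\le Cn$ cells $V_k$. Each lies within Euclidean distance $\rho$ of a support point $z_k$.

**Proposition 8.** *For $1\le t_1\le T$,*
$$\mathbb Ev_{t_1}^2\le CN\big(ne^{-\kappa t_1}+\delta N\sqrt{N+t_1}\big).$$

*Proof.* Use (7) with $r(t)=\min\{r_0,(M/t)^{1/4}\}$, where $M=4096(N+t_1)$. Then
$$\exp\Big(C_0\int_{t_1}^\infty r^2\,\frac{dt}t\Big)\le CN,\qquad\int_0^Tr^2\,\mathbb Eu\,dt\le12N\sqrt{M/T}.$$
When $r=r_0$, Lemma 5 gives $\mathbb E\tau\le Cne^{-\kappa t}$. Otherwise $t>M$, and we cover the whole unit ball by $(33/r)^{3N}$ balls of radius $r/16$. Since $tr^2=M/r^2$, Lemma 5 gives $\mathbb E\tau\le e^{-\sqrt{Mt}/256}$. The integral of this over $t>M$ is at most $Ce^{-t_1}$.

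Finally, $v_T=0$ and $T^{-1/2}\le\delta$. Grönwall's inequality, run backward from $T$, proves the claim. ∎

### A.4 Nearby Conformations Have the Same Relative Weight

Let $(X',f_T')$ be an independent copy of $(X,f_T)$. We claim that
$$\Delta:=\mathbb E\big[|f_T-f_T'|\,\mathbf 1\{d(X,X')\le2r_1\}\big]\le\delta^{1/9}. \tag{8}$$

Take $t=\kappa^{-1}\log(1/\delta)$, which lies in $[1,T/2]$ for small $\delta$. Write $\tilde X=Y_T/T$ and $f_T=F(\tilde X)$. Given $\tilde X=x$, the law of $Y_t$ is $\mathcal N(tx,t(1-t/T)I)$. Let $\beta(x)$ be the mean of $|F(x)-f_t|$ under this law.

The minimum of two such densities, for $x$ and $x'$, has integral at least half their squared Hellinger affinity. This is at least $\frac12e^{-t|x-x'|^2/2}$. The triangle inequality and the invariance of $F$ and $\beta$ give
$$|F(x)-F(x')|\le2e^{t\,d(x,x')^2/2}\big(\beta(x)+\beta(x')\big).$$
Now $\mathbb E\beta(\tilde X)\le(\mathbb Ev_t^2)^{1/4}$ and $\mathbb P(|\tilde X-X|>r_1)\le CN/T$. By Proposition 8,
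$$\Delta\le4e^{8r_1^2t}(\mathbb Ev_t^2)^{1/4}+\frac{CN}T\le C\delta^{1/8}\big(nN^{5/2}\sqrt t\big)^{1/4}+CN\delta^2 .$$
Our assumption on $\delta$ gives (8).

### A.5 Distant Conformations Have the Same Relative Weight

Put $w_k=\mathbb P(X\in V_k)$ and $c_k=\mathbb E[f_T\mid X\in V_k]$, ignoring null cells. Let $k(X)$ be the index of the cell containing $X$.

**Choosing a noise level and a reference cell.** For $s\ge\log n'$, the function
$$Q(s)=\max\{|z_k|_W^2:w_k\ge e^{-s}\}$$
is nondecreasing with values in $[0,1]$. Let $s_0=c\log(1/\delta)$ and $s_l=s_0(12/\alpha)^l$. By pigeonhole, some $l\le2/(\lambda r_1^2)$ satisfies
$$Q(12s_l)-Q(\alpha s_l)\le\lambda r_1^2/2 .$$
Choose $t\in[s_l,2s_l]$ with $\mathbb E\chi\le\delta$, and set $\theta=e^{-6t}$.

For small $c$, we have $t<T$ and $\delta^{1/9}\le\theta^3$. By our assumption on $\delta$, we also have $\sqrt{N/T}\le\theta$, and $s_0$ exceeds any required constant multiple of $\log(2n')$.

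Call a cell *heavy* if $w_k\ge\theta$. Let cell $i$ attain $Q(\alpha s_l)$. Then
$$w_i\ge e^{-\alpha t},\qquad|z_k|_W^2\le|z_i|_W^2+\lambda r_1^2/2\quad\text{for every heavy }k. \tag{9}$$

If $d(z_k,z_{k'})\le r_1$, then $w_kw_{k'}|c_k-c_{k'}|\le\Delta$. Similarly, $w_k\,\mathbb E[|f_T-c_k|;X\in V_k]\le\Delta$. Therefore
$$|c_k-c_{k'}|\le\theta\ \text{ for heavy }k,k'\text{ with }d(z_k,z_{k'})\le r_1,\qquad\mathbb E|f_T-c_{k(X)}|\le3n'\theta . \tag{10}$$

Let $\mathcal B$ be the set of heavy cells with $|c_k-c_i|>\theta$. We will prove
$$w_k|c_k-c_i|\le Cn'e^{-3t}\quad\text{for }k\in\mathcal B. \tag{11}$$
Together with (10), this gives $\mathbb E|f_T-c_i|\le Cn'^2e^{-3t}\le e^{-t}$. By (2), the total variation is then at most $2e^{-t}\le2\delta^c$, which proves Theorem 1. We may assume that $\mathcal B$ is nonempty.

**The size of the prediction.** Define
$$\phi(a,x)=\operatorname{Tr}\big(a^\top W(a-A(a,x))\big)=\tfrac12\big(d_W(a,x)^2+|a|_W^2-|x|_W^2\big).$$
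This function is rotation-invariant in each argument. For $|a|\le2$ and $|x|\le1$, it is bounded by $6$, is $5$-Lipschitz in $a$, and is $2$-Lipschitz in $x$.

For $k\in\mathcal B$, (10) forces $d(z_i,z_k)>r_1$. Then (9) gives $\phi(z_i,z_k)\ge16h$. Hence
$$\phi(a,x)\ge h\quad\text{whenever }d(a,z_i)\le h,\ x\in V_k,\ k\in\mathcal B. \tag{12}$$

Let $E$ be any event determined by $Y_t$ on which $d(a,z_i)\le h$. Lemma 4 gives $|\mathbb E[\mathbf 1_E(L-c_i)\phi(a,X)]|\le4\sqrt\delta$. Replacing $L$ by $f_T$ costs at most $2\sqrt{\mathbb Eu}$, as in Lemma 6. We then replace $f_T$ by $c_{k(X)}$ using (10), and drop the cells outside $\mathcal B$:
$$\Big|\sum_{k\in\mathcal B}(c_k-c_i)\,\mathbb E[\mathbf 1_E\,\phi(a,X);X\in V_k]\Big|\le Cn'\theta . \tag{13}$$

**Making one cell dominate.** Choose $j\in\mathcal B$ maximizing $w_j|c_j-c_i|e^{-(1-\alpha)t|z_j-z_i|^2/2}$. Set
$$z=(1-\alpha)z_i+\alpha z_j,\qquad\Pi_k=w_k|c_k-c_i|e^{-t|z_k-z|^2/2}.$$
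The function $|x-z|^2$ differs by a constant from $(1-\alpha)|x-z_i|^2+\alpha|x-z_j|^2$. Thus
$$\Pi_k\le\Pi_j\,e^{-\alpha t|z_k-z_j|^2/2}\quad\text{for }k\in\mathcal B. \tag{14}$$

Let $P_x=\mathcal N(tx,tI)$, for $|x|\le1$. Under $P_z$, the variable $\log(dP_x/dP_z)$ is Gaussian, with mean $-t|x-z|^2/2$ and variance at most $4t$. As $t$ is large, for every event $E'$,
$$P_z(E')\ge\tfrac14\quad\Longrightarrow\quad P_x(E')\ge\tfrac18e^{-t|x-z|^2/2-\rho t}. \tag{15}$$

We claim that $P_z(d(a,z_i)>h)<1/4$. Otherwise, apply (15) to $x\in V_i$, where $|x-z|\le3\alpha$. With (9), this gives $\mathbb P(d(a,X)>h/2)\ge\frac18e^{-3\alpha t}$.

On the other hand, take $r=r_2$ in Lemma 4. If $\chi,\tau\le r_2^2$ and $|\xi|\le r_2$, then $d(a,X)\le6r_2/\sqrt\lambda=h/2$. Markov's inequality and Lemma 5 give
$$\mathbb P(d(a,X)>h/2)\le C(\delta+n'e^{-4\alpha t}).$$
Since $\delta\le\theta$ and $t$ is large, these two bounds contradict each other. This proves the claim.

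Now choose
$$E=\{d(a,z_i)\le h\}\cap\{(y-z)\cdot(z_k-z)\le\rho|z_k-z|\text{ for all }k\}.$$
Then $P_z(E)\ge\frac34-n'e^{-\rho^2t/2}\ge\frac12$. For $x\in V_k$, the $k$-th constraint gives $P_x(E)\le\exp(-t(|z_k-z|-2\rho)_+^2/2)$. Together with (15), this shows
$$\tfrac18e^{-4\rho t}\le P_x(E)\,e^{t|z_k-z|^2/2}\le e^{4\rho t}.$$

By (10) and (12), all terms of (13) with $|z_k-z_j|\le r_1$ have the same sign as term $j$. The remaining terms are controlled by (14). So the left side of (13) is at least
$$\Pi_j\Big(\frac h8e^{-4\rho t}-6n'e^{4\rho t-\alpha r_1^2t/2}\Big)=\Pi_j\Big(\frac h8e^{-4\rho t}-6n'e^{-12\rho t}\Big)\ge\Pi_je^{-t}.$$
Hence $w_k|c_k-c_i|\le e^{2t}\Pi_j\le Cn'e^{3t}\theta$ for $k\in\mathcal B$. This is (11). ∎

## B Proof of Theorem 2

Let $\gamma=(\epsilon/nN)^{C_1}$ for a large constant $C_1$. Put $\ell=\log(1/\gamma)$ and $\delta=\gamma^{10}$. Discarding smaller noise levels, we may take $T=\delta^{-2}$ and $\mathcal E_p(D)\le\delta$. Let $q_0$ be the law of $\hat Y_T/T$ in (1). The drift is bounded, so the equation has a unique weak solution.

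### B.1 The Biased Sampler Covers the Data

**Lemma 9.** *There is $M=\gamma^{-C}$ such that $p_\delta(F)\le Mq_0(F)+\gamma^5$ for every Borel set $F$.*

*Proof.* Use the notation of Appendix A with $q=p$ and $r=r_0$. Define
$$\Gamma=\operatorname{Cov}(X^\top X,X),\qquad Z=y^\top X-X^\top X,\qquad\nu=\langle|Z|^2\rangle .$$
Given $X$, the $3\times3$ matrix $Z=B_t^\top X/t$ is centered Gaussian, with mean square at most $3/t$. We use Frobenius norms for $\Sigma$ and $\Gamma$.

Suppose $\chi,\tau\le r^2$, and align $a$ to $m$ as in Lemma 7. Write $R=\mathcal R(X^\top Wa)=I+\Lambda(s)+\Theta$. On the whole support,
$$|R-I|\le C|\xi^\top Wa|,\qquad|\Theta|\le C|\xi^\top Wa|^2 .$$
This follows from Taylor's theorem when $\xi^\top Wa$ is small, and from boundedness otherwise. Also $\langle|\xi^\top Wa|^2\rangle\le C|\Sigma|$.

By Lemma 4, $a-m$ is within $C\sqrt\chi$ of $\langle X(R-I)\rangle$. Since $\langle s\rangle=0$, the latter has norm at most $C|\Sigma|$. Moreover,
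$$y^\top\langle X(R-I)\rangle=\langle X^\top X\Lambda(s)\rangle+\langle X^\top X\Theta\rangle+\langle Z(R-I)\rangle ,$$
and these terms are bounded by $C|\Gamma|$, $C|\Sigma|$ and $C\sqrt{\nu|\Sigma|}$. Thus $|a-m|$ and $|y^\top(a-m)|$ are both at most $C\psi$, where
$$\psi=(1+|y|)\sqrt\chi+|\Sigma|+|\Gamma|+\nu .$$

Rotational invariance of $\pi$ makes $y^\top m$ symmetric. It lies within $\sqrt\nu$ of $\langle X^\top X\rangle$, which belongs to $\mathcal H$ because the sum of the two smallest eigenvalues is concave. For small $\psi$, the Kabsch rotation $\mathcal R(a^\top y)$ is therefore $I+O(\psi)$. Since $\hat m$ is bounded, in all cases
$$|\hat m-m|^2\le C\min\{1,\psi^2+\tau\}.$$

For a large constant $C_2$ and $t\ge C_2\ell$, this is at most $C(|\Sigma|^2+|\Gamma|^2+\ell^2/t^2+\zeta')$, where
$$\zeta'=N\ell\chi+\tau+\mathbf 1\{|y|^2>C_2N\ell\}+\langle(|Z|^2-C_2\ell/t)_+\rangle .$$
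Lemma 5 and Gaussian tail bounds give $\int_{C_2\ell}^T\mathbb E\zeta'\,dt\le\gamma^7$.

The integral of $|\Sigma|^2+|\Gamma|^2$ is the quadratic variation of the martingale $(m,\langle X^\top X\rangle)$, whose squared norm is at most $2$. After any stopping time, the remaining variation has conditional mean at most $2$. By repeated use of Markov's inequality, the total exceeds $4j$ with probability at most $2^{-j}$.

Consequently $\mathcal A=\int_0^T|\hat m-m|^2dt$ is at most $C\ell$, except with probability $\gamma^6$. By Girsanov's theorem, the log-likelihood ratio of $Y$ against $\hat Y$ is $\mathcal A/2$ plus a martingale with quadratic variation $\mathcal A$. The exponential martingale inequality bounds it by $C\ell$, except with probability $\gamma^5$. ∎

### B.2 Retraining Finds the Acceptance Probabilities

In this subsection, losses are integrated only up to $T'=\gamma^{-2}$. We apply online gradient descent (Zinkevich, 2003) separately at each proposal $x$, for $J=\lceil(20MT'/\gamma)^2\rceil$ rounds.

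Set $w_1(x)=0$, and keep all weights zero outside $\mathcal K$. In round $j$:

1. Train $D_j$ on $\mu_j(dx)=\mathbb E[w_j(x)]\,q_0(dx)$ to tolerance $\gamma/(8M)$, and clip it to $|D_j|_W\le1$.
2. For $x\in\mathcal K$, draw a fresh uniform $t\in[0,T']$ and a rotated noisy copy $y$ of $x$. Evaluate both denoisers at $(y;t^{-1/2})$ and set
$$g_j(x)=T'\big[d_W(D,x)^2-d_W(D_j,x)^2\big]-\gamma .$$
3. Let $w_{j+1}(x)$ be $w_j(x)-g_j(x)/(5T'\sqrt J)$, clipped to $[0,1]$.

The weights of a new proposal are computed by running this recursion with the stored denoisers. The final sampler accepts $x\sim q_0$ with probability $J^{-1}\sum_jw_j(x)$. Its law is $\hat q=\mu/|\mu|$, where $\mu=J^{-1}\sum_j\mu_j$ and $|\mu|$ is its mass.

We have $|g_j|\le5T'$. For any $w^*\in[0,1]$, expanding $(w_{j+1}-w^*)^2$ and summing gives
$$\frac1J\sum_j(w_j-w^*)g_j\le\frac{5T'}{\sqrt J}\le\frac\gamma{4M}. \tag{16}$$

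Let $\bar g_j(x)=\mathbb Eg_j(x)$. Then $\int\bar g_j\,dp\le\delta-\gamma$. The function $\bar g_j$ is $CT'^{3/2}$-Lipschitz on $\mathcal K$, since moving $x$ to $x'$ changes the law of $y$ by at most $\sqrt t\,|x-x'|$ in total variation.

By Lemma 9 and the margin in $\mathcal K$, the measure $p'=\mathbf 1_{\mathcal K}\min(p_\delta,Mq_0)$ has mass at least $1-2\gamma^5$. Hence
$$\int\bar g_j\,dp'\le\delta-\gamma+CT'^{3/2}\sqrt N\delta+CT'\gamma^5\le-\gamma/2 .$$
Take $w^*=M^{-1}dp'/dq_0$ in (16) and average over $q_0$. Given $x$, the variables $g_j$ and $w_j$ are independent, so
$$\frac1J\sum_j\int\bar g_j\,d\mu_j\le-\frac\gamma{4M}.$$

The oracle guarantees $\mathcal E_{\mu_j}(D)\le\int(\bar g_j+\gamma)\,d\mu_j+\gamma/(8M)$. The excess loss is a supremum of linear functions of the measure, so it is convex and homogeneous. Therefore
$$0\le\mathcal E_\mu(D)\le\gamma|\mu|-\frac\gamma{8M}.$$
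So the acceptance probability $|\mu|$ is at least $1/(8M)$, and $\mathcal E_{\hat q}(D)\le\gamma$.

Theorem 1, with smallest noise level $\gamma$, gives $\mathrm{TV}(p_\gamma,\hat q_\gamma)\le2nN(3\gamma)^c\le\epsilon$. Adding more noise cannot increase this distance. All costs are polynomial in $1/\gamma$. ∎

## C Proof of Theorem 3

**The clouds.** Choose $N/k$ rays from the origin, in groups of six along the positive and negative axes of orthonormal frames. On each ray, place $k$ atoms at radii
$$\frac{2+\cos\beta_j^\pm}{\sqrt{9N/2}},\qquad\beta_j^\pm=\frac{2\pi j+\pi/2\pm\pi/4}k,\qquad j=1,\dots,k .$$
This defines $x_\pm$. For $i<k$, the sum $\sum_j\cos^i(\beta+2\pi j/k)$ does not depend on $\beta$. So the vectors $c^\pm=(\cos\beta_j^\pm)_j$ have equal power sums below degree $k$. Their entries sum to $0$, and $|c^\pm|^2=k/2$. Both clouds are centered, with $x_\pm^\top x_\pm=I/3$.

Let $d_0=d(x_+,x_-)$. Fold all angles into $[0,\pi]$. Angles $\beta,\beta'$ from the two families differ by at least $\pi/(2k)$. Concavity of the sine gives $|\cos\beta-\cos\beta'|\ge\frac\pi{4k}\sin\beta$. Rotations preserve radii, so summing over atoms gives the lower bound in
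$$\frac1{4k}\le\frac\pi{12k}\le d_0\le\frac3{4k}.$$
Matching equal indices on each ray gives the upper bound.

Let $\bar x$ be the midpoint of $x_+$ and an optimally aligned copy of $x_-$. Then $d(\bar x,x_\pm)=d_0/2$ and $|\bar x|^2=1-d_0^2/4$. Its second singular value is at least $1/\sqrt3-1/8>1/3$.

**Large noise.** For $t\le N/4$, let $D$ output $\bar x$. This is optimal for $q$. Under $p$, write the posterior probabilities of the two clouds as $(1\pm b)/2$. By the triangle inequality, every prediction has conditional loss at least $(1-b^2)d_0^2/4$. The conditional excess is therefore at most $|b|$. Its mean $\mathbb E|b|$ is the total variation distance between the noisy augmented laws of $x_+$ and $x_-$.

First permute the atoms on one ray only. In the units of $c^\pm$, the noise variance is $\varsigma^2=9N/(2t)\ge16$. Let $Z_\pm$ be the likelihood ratio of the permuted noisy vector $c^\pm$ against pure noise. For a uniform permutation $\Pi$, a Gaussian integral gives
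$$\|Z_+-Z_-\|_{L^2}^2=\sum_{i\ge0}\frac{\big|\mathbb E(\Pi c^+)^{\otimes i}-\mathbb E(\Pi c^-)^{\otimes i}\big|^2}{\varsigma^{2i}\,i!}\le4\sum_{i\ge k}\frac{(k/32)^i}{i!}\le4e^{-2k}.$$
The terms with $i<k$ vanish, because symmetric polynomials of degree below $k$ are determined by the power sums of those degrees.

Each ray thus contributes at most $e^{-k}$ in total variation. Applying a further random group element cannot increase the distance. The integrated excess over $t\le N/4$ is at most $N^2e^{-k}$.

**Small noise.** For $t>N/4$, output $\bar x$ if $|y|^2-3N/t<1-d_0^2/8$. Otherwise, output an optimal prediction for $p$, which lies in the unit ball. We have
$$|y|^2-\frac{3N}t=|x|^2+\frac{2x\cdot\eta}{\sqrt t}+\frac{|\eta|^2-3N}t .$$
By Gaussian and chi-squared tail bounds, the test selects the wrong distribution with probability at most $Ce^{-ctd_0^4}$. A correct selection has no conditional excess, and a wrong one has at most $4$. Integrating over $t>N/4$ gives $Ck^4e^{-cN/k^4}$. ∎
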